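# WHEN DELAYS HELP IN ONLINE BILATERAL TRADE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online bilateral trade, a learner posts prices to arriving seller–buyer pairs, and immediate accept/reject feedback leads to regret of order $T^{2/3}$. Recent work treats valuation-dependent delays as a source of bias and shows that they add little to this rate. We ask whether such delays can make learning *easier* than immediate feedback. They can, provided that keener traders answer sooner, even when the link between valuation and delay is unknown and only acceptances are reported. If the delays are spread uniformly over $k$ rounds, the minimax regret is $\widetilde\Theta(T^{2/3}k^{-1/3}+T^{4/7}+k)$. As delays grow, regret falls, stays at $T^{4/7}$, and then rises. We also determine the minimax regret, up to logarithmic factors, when the order of the responses is disturbed by ties, local noise and outliers. Finally, we show that censoring has a polynomial price: on one class of markets, the regret is $\widetilde\Theta(T^{2/3})$ if rejections are silent and $\widetilde\Theta(T^{4/7})$ if they are reported.

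## 1 INTRODUCTION

A platform that posts a price to a seller and a buyer rarely hears back at once, and a trader who declines may never answer. Anonymous (2027) adds these features to the online bilateral trade model of Cesa-Bianchi et al. (2024). For delays of mean at most $\mu$, that paper proves a regret bound of $\widetilde O(T^{2/3}+\mu)$, even when delays depend on valuations. Its algorithm waits until nearly all acceptances have arrived and then counts them.

Counting discards the arrival times, which carry information when delays depend on valuations. A rider who badly needs a car is likely both to value the ride highly and to confirm quickly. The same pattern arises in equilibrium bargaining, where traders with more to gain concede earlier (Cramton, 1992). Can a platform facing such delays learn faster than one that receives every answer immediately?

Three obstacles stand in the way. The platform does not know which valuation a given delay indicates. Learning this requires posting bad prices, which is what forces the $T^{2/3}$ rate in the first place. Moreover, the delay of a trader who rejects is never seen.

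We answer the question through three results.

- We prove a lower bound for delays that are approximately monotone in the valuations. Let $\kappa$ bound the probability of any single delay value, let $w$ be the valuation distance within which responses may be out of order, and let $\gamma$ be the fraction of outliers. The bound is of order
$$T^{4/7}+(\kappa+w)^{1/3}T^{2/3}+\min\{\gamma T,T^{2/3}\}+\mu .$$
- We match every term up to logarithmic factors. Our algorithm uses a fast acceptance at a good price as a certificate that the trader would also have accepted a bad price.
- We determine the rate when rejections are also reported. The outlier term then becomes $\gamma^{1/3}T^{2/3}$, which separates the two feedback models polynomially.

### 1.1 Related Work

**Online bilateral trade.** For independent valuations with bounded densities, Cesa-Bianchi et al. (2024) obtain the rates $\sqrt T$ with full feedback and $T^{2/3}$ with two acceptance bits. Chen et al. (2025) show that $\Omega(T^{2/3})$ persists when one side's valuation is revealed and the budget is only balanced globally. The closest work is Anonymous (2027). We use its model, its calibration at boundary prices, and its phased elimination with adaptive windows. From Cesa-Bianchi et al. (2024) we take the decomposition of the gain from trade, scouting with uniform prices, and hard instances in which only bad prices are informative.

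**Bandits with delayed feedback.** Lancewicki et al. (2021) and Han (2026) bound the cost of reward-dependent delays. Tang et al. (2024) and Schlisselberg et al. (2025) exploit a known relation between delay and payoff. Here the relation is unknown, and the delay helps because it is informative about prices that were not posted.

**Response times.** Response times can identify features of latent preferences (Alós-Ferrer et al., 2021; Benkert et al., 2024). Li et al. (2024) use them to speed up best-arm identification under a parametric diffusion model. These works do not give minimax regret rates for an unknown monotone link.

**Boundary estimation and control variates.** The integral of a Lipschitz support boundary can be estimated from $n$ samples at rate $n^{-3/4}$ (Korostelev & Tsybakov, 1993; Reiß & Selk, 2017). This explains our exponent, since $n=Tn^{-3/4}$ gives $n=T^{4/7}$. We borrow two ideas from that literature: estimating an envelope plus a small residual, and placing a prior on independent local perturbations. Our envelope acts as a control variate, a device used for bandits by Verma & Hanawal (2021). In our setting, sampling is adaptive and costly, the mean of the control variate is unknown, and the control variate is itself censored.

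## 2 MODEL

There are $T\ge2$ rounds. In round $t$, the learner posts $P_t\in[0,1]$ to a seller and a buyer with hidden valuations $S_t,B_t\in[0,1]$ and delays $D^s_t,D^b_t\in\{0,\dots,T\}$. The seller accepts if $S_t\le P_t$, and the buyer accepts if $B_t\ge P_t$.

**Feedback.** Under *acceptance-only feedback*, a trader who accepts in round $t$ and has delay $D$ sends a signal that arrives at the end of round $t+D$. The signal identifies the side and the round, so it reveals $D$. A trader who rejects sends nothing. This is the model of Anonymous (2027). Under *timed rejections*, both acceptances and rejections are reported after the trader's delay.

**Gain from Trade and Regret.** Let $g(p)=\mathbb E[(B-S)\mathbb I\{S\le p\le B\}]$ and $g^\star=\max_p g(p)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(g^\star-g(P_t)\big).$$

**Common Assumptions.** Rounds are i.i.d., and $(S,D^s)$ is independent of $(B,D^b)$. The valuation distribution functions $F_S,F_B$ are $M$-Lipschitz, and both mean delays are at most $\mu$. Constants in $O(\cdot)$ depend only on $M$, and a tilde hides powers of $\log T$.

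**Monotone Delays.** Let $w,\gamma\in[0,1]$. We call $(B,D^b)$ *$(w,\gamma)$-monotone* if it lies, with probability at least $1-\gamma$, in a set $\mathcal R$ such that
$$(b,d),(b',d')\in\mathcal R\ \text{ and }\ b'>b+w\quad\Longrightarrow\quad d'\le d .$$
An instance is $(w,\gamma)$-monotone if both $(B,D^b)$ and $(1-S,D^s)$ are. It is *monotone* if this holds with $w=\gamma=0$. For $\kappa\in(0,1]$, let $\mathcal P(M,\mu,\kappa,w,\gamma)$ be the class of $(w,\gamma)$-monotone instances with
$$\Pr(D^b=d)\le\kappa\quad\text{and}\quad\Pr(D^s=d)\le\kappa\qquad\text{for all }d.$$

Every instance is $(1,0)$-monotone, so these classes include the whole valuation-dependent model. Immediate feedback is monotone with $\kappa=1$.

Monotonicity places no restriction on the valuation distributions. For any Lipschitz $F_B,F_S$, the delays $D^b=\lfloor k(1-F_B(B))\rfloor$ and $D^s=\lfloor kF_S(S)\rfloor$ are monotone and uniform on $\{0,\dots,k-1\}$.

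Random latency is also covered. Suppose $D^b=\lfloor k(1-B)\rfloor+\zeta$, where $\zeta\ge0$ is an independent integer that exceeds the integer $\nu\le k$ with probability at most $\gamma$. Then $(B,D^b)$ is $(\nu/k,\gamma)$-monotone, and each delay value has probability at most $M/k$.

## 3 LOWER BOUND

Write $\mathfrak R^{\rm acc}_T$ and $\mathfrak R^{\rm rej}_T$ for the minimax regret over $\mathcal P(M,\mu,\kappa,w,\gamma)$ under acceptance-only feedback and under timed rejections, respectively.

Our hard instances have two candidate prices, $1/4$ and $3/4$. Which is better depends on the mean valuation of the buyers above $7/8$. This mean can be learned only by posting prices above $7/8$, at constant regret per round.

We split these buyers into $m$ cells by rank, and a coin pushes each cell's valuations slightly up or down without changing their order. A bad price reveals a coin only if the arriving buyer belongs to the cell containing that price. Detecting a bias of $m^{-1/2}$ in the coins therefore takes about $m^2$ bad prices, while ignoring it costs about $Tm^{-3/2}$. Balancing the two gives $T^{4/7}$. Ties and local noise allow a fresh coin for every buyer, and outliers can hide among the silent rejections.

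**Theorem 1.** *There is a universal $c>0$ such that, whenever $M\ge4$ and $1/\kappa\le\mu\le T$,*
$$\mathfrak R^{\rm acc}_T\ge c\Big(T^{4/7}+(\kappa+w)^{1/3}T^{2/3}+\min\{\gamma T,T^{2/3}\}+\mu\Big),$$
$$\mathfrak R^{\rm rej}_T\ge c\Big(T^{4/7}+(\kappa+w+\gamma)^{1/3}T^{2/3}+\mu\Big).$$
*If $1/\kappa=\mu=k$ is an integer, the bounds hold even when both delays are known to be uniform on $\{0,\dots,k-1\}$.*

The condition $\mu\ge1/\kappa$ is mild, since a delay whose atoms are at most $\kappa$ has mean at least $(1/\kappa-1)/2$.

## 4 ONLINE BILATERAL TRADE WITH MONOTONE DELAYS

This section treats acceptance-only feedback. Define
$$\alpha^b(q)=\Pr(B\ge q),\quad \alpha^s(q)=\Pr(S\le q),\quad F(q)=\int_q^1\alpha^b(x)\,dx,\quad G(q)=\int_0^q\alpha^s(x)\,dx .$$
Writing $B-S=(B-q)+(q-S)$ and using independence gives the decomposition of Cesa-Bianchi et al. (2024):
$$g(q)=F(q)\alpha^s(q)+G(q)\alpha^b(q).\tag{1}$$

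Estimating $F$ to accuracy $\varepsilon$ by ordinary scouting takes about $\varepsilon^{-2}$ rounds at possibly bad prices. Suppose instead that we know a cutoff $\tau(x)$ such that buyers faster than $\tau(x)$ have valuation at least $x$. These buyers can be counted at any price below $x$, in particular at a nearly optimal one. Price $x$ is needed only to count the remaining buyers who would accept it. If they have mass $r$, about $r\varepsilon^{-2}$ rounds suffice. Learning cutoffs of this quality takes about $r^{-2}$ rounds, and the two costs balance at $r=\varepsilon^{2/3}$.

The algorithm works in phases. Phase $\ell$ has accuracy $\varepsilon_\ell=2^{-\ell}$ and divides $[0,1]$ into $\lceil M\rceil2^\ell$ equal closed intervals. Some intervals are active, and their midpoints form the set $\mathcal A_\ell$ of *active prices*. Whenever the learner waits, it posts an active price. We put $\Lambda=4\log(2MT)$ and drop the index $\ell$ within a phase.

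---
**Algorithm 1** DELAY-CERTIFIED ELIMINATION

**Require:** horizon $T$, Lipschitz constant $M$, tolerance $w$

Activate all intervals of phase $0$. For $\ell=0,1,\dots$:

1. ◁ **Calibration.** Compute the window $L$ and the resolution $r$. If $\Lambda r>T\varepsilon^3$, post an active price in all remaining rounds.
2. ◁ **Certificates.** Learn the cutoffs $\tau(\cdot)$ for each side.
3. ◁ **Estimation.** Estimate the four factors in (1) at every active price.
4. ◁ **Elimination.** Discard intervals with low estimates and halve the others.

---

The lemmas below hold on a concentration event $\mathcal E$ of probability $1-O(1/T)$, defined in Appendix A.

**Step 1: Boundary calibration.** The learner posts each of the prices $0$ and $1$ for $\lceil16\Lambda/\varepsilon\rceil$ rounds. Every buyer accepts $0$ and every seller accepts $1$, so this samples both delay distributions.

Let $L\ge0$ be the smallest integer such that, on each side, at most an $\varepsilon/2$ fraction of the sampled delays exceed $L$. Finding it takes $L$ rounds of waiting. Let $\widehat\kappa$ be the largest empirical frequency of a delay value $d\le L$ on either side, and set
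$$r=w+\widehat\kappa+5\varepsilon^{2/3}.\tag{2}$$

**Lemma 1 (Calibration).** *On $\mathcal E$, in every phase and for $D\in\{D^b,D^s\}$,*
$$\Pr(D>L)\le\varepsilon,\qquad \max_{d\le L}\Pr(D=d)\le2r,\qquad r\le6(\kappa+w+\varepsilon^{2/3}).$$
*Moreover, $\sum_\ell\varepsilon_\ell L_\ell\le20\mu$.*

We describe Steps 2 and 3 for the buyer and write $D=D^b$. They are run again for the seller, with valuation $1-S$ and with every price $p$ replaced by $1-p$.

**Step 2: Delay certificates.** The *probes* are the prices $x_j=jr$ for integers $1\le j\le1/r$. There are none if $r>1$. The learner posts each probe $\lceil16\Lambda/r\rceil$ times and then waits $L$ rounds.

Let $\tau_j$ be the smallest $d\in\{-1,0,\dots,L\}$ such that at most an $r/2$ fraction of the rounds at $x_j$ produced an acceptance with delay in $(d,L]$. For $x\in[0,1]$, set $\tau(x)=\tau_j$, where $x_j$ is the first probe with $x_j\ge x+w$. If there is no such probe, set $\tau(x)=-1$.

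These cutoffs wrongly certify only outliers, and they leave few buyers uncertified.

**Lemma 2 (Certificates).** *On $\mathcal E$, in every phase with $\gamma\le r/5$ and for all $x\in[0,1]$,*
$$\Pr\big(B<x,\ D<\tau(x)\big)\le\gamma,\qquad \Pr\big(B\ge x,\ \tau(x)\le D\le L\big)\le5Mr .$$

**Step 3: Certified estimation.** Let $n=\lceil48M\Lambda r/\varepsilon^2\rceil$. The learner collects three kinds of fresh samples and then waits $L$ rounds:

- a set $\mathcal H$ of $\lceil8\Lambda/\varepsilon^2\rceil$ rounds at the lowest active price $a$;
- a set $\mathcal S$ of $n$ rounds at independent uniform prices;
- for each active price $q$, a set $\mathcal T_q$ of $n$ rounds at $q$.

Define the observable quantities
$$C_t(x)=\mathbb I\{\text{the buyer of round }t\text{ sends a signal with delay}<\tau(x)\},$$
$$Z_t=\mathbb I\{B_t\ge P_t,\ D_t\le L\}-C_t(P_t).$$
With $\Pi$ denoting projection onto $[0,1]$, the estimators are
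$$\widehat\alpha^b(q)=\Pi\Big(\frac1{|\mathcal H|}\sum_{t\in\mathcal H}C_t(q)+\frac1n\sum_{t\in\mathcal T_q}Z_t\Big),$$
$$\widehat F(q)=\Pi\Big(\frac1{|\mathcal H|}\sum_{t\in\mathcal H}\int_q^1C_t(x)\,dx+\frac1n\sum_{t\in\mathcal S}\mathbb I\{P_t\ge q\}Z_t\Big).$$
In each estimator, the first average needs many samples, but these are collected at an active price. The second average has small variance.

**Lemma 3 (Accuracy).** *On $\mathcal E$, in every phase with $\varepsilon\ge\gamma$, each of $\widehat\alpha^b,\widehat F,\widehat\alpha^s,\widehat G$ has error at most $3\varepsilon$ at every active price.*

**Step 4: Elimination.** Set $\widehat g=\widehat F\widehat\alpha^s+\widehat G\widehat\alpha^b$. The interval with midpoint $q$ survives if
$$\widehat g(q)\ge\max_{q'\in\mathcal A_\ell}\widehat g(q')-25\varepsilon .$$
The two halves of each surviving interval are active in the next phase.

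**Lemma 4 (Active prices).** *On $\mathcal E$, every $q\in\mathcal A_\ell$ satisfies $g^\star-g(q)\le102\max\{\varepsilon_\ell,\gamma\}$.*

Summing over the phases gives the upper bound.

**Theorem 2.** *Under acceptance-only feedback, on every instance of $\mathcal P(M,\mu,\kappa,w,\gamma)$, Algorithm 1 satisfies*
$$R_T=O\Big(T^{4/7}\log^{3/7}T+(\kappa+w)^{1/3}T^{2/3}\log^{1/3}T+\gamma T+\mu\Big).$$
*The algorithm is not given $\mu$, $\kappa$ or $\gamma$.*

When $\gamma>T^{-1/3}$, one can instead run the algorithm with $w=1$, for which there are no outliers. Together with Theorem 1, this determines the rate.

**Corollary 1.** *For fixed $M\ge4$ and $1/\kappa\le\mu\le T$,*
$$\mathfrak R^{\rm acc}_T=\widetilde\Theta\Big(T^{4/7}+(\kappa+w)^{1/3}T^{2/3}+\min\{\gamma T,T^{2/3}\}+\mu\Big).$$
*For monotone delays that are uniform on $\{0,\dots,k-1\}$, the minimax regret is as follows.*

| Range of $k$ | Minimax regret |
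|---|---|
| $1\le k\le T^{2/7}$ | $\widetilde\Theta(T^{2/3}k^{-1/3})$ |
| $T^{2/7}\le k\le T^{4/7}$ | $\widetilde\Theta(T^{4/7})$ |
| $T^{4/7}\le k\le T$ | $\widetilde\Theta(k)$ |

The case $k=1$ is immediate feedback. Hence, for every $0<\theta<2/3$, monotone delays spread over $T^\theta$ rounds are polynomially better than no delay, over the same set of valuation distributions.

The learner does need to be told that the delays are nearly monotone.

**Proposition 1.** *Let $M\ge4$ and $1\le k\le T$. Suppose a policy for acceptance-only feedback has regret at most $R\ge1$ on all monotone instances with delays uniform on $\{0,\dots,k-1\}$. Then it has regret at least $cT/\sqrt R-R$ on some instance with the same marginal delay distributions, where $c>0$ is universal.*

For $k=\lceil T^{2/7}\rceil$, attaining $\widetilde O(T^{4/7})$ on monotone instances thus forces $\widetilde\Omega(T^{5/7})$ on general ones. No single policy is optimal for both $w=0$ and $w=1$.

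## 5 ONLINE BILATERAL TRADE WITH TIMED REJECTIONS

The term $\gamma T$ comes from fast buyers with low valuations. At a low price they are wrongly certified, and at a high price they are silent, so the error is never corrected. A timed rejection exposes such a buyer.

We keep Algorithm 1 and add $5\gamma$ to the resolution $r$ in (2). Since every trader now sends a signal, $C_t(x)=\mathbb I\{D_t<\tau(x)\}$. A certified buyer who rejects produces $Z_t=-1$, which cancels the bias exactly.

**Theorem 3.** *Under timed rejections, on every instance of $\mathcal P(M,\mu,\kappa,w,\gamma)$, the modified algorithm satisfies*
$$R_T=O\Big(T^{4/7}\log^{3/7}T+(\kappa+w+\gamma)^{1/3}T^{2/3}\log^{1/3}T+\mu\Big).$$

This matches Theorem 1 up to logarithmic factors. For $w=0$ and $\kappa=\gamma=1/\mu=T^{-2/7}$, we obtain
$$\mathfrak R_T^{\rm acc}=\widetilde\Theta(T^{2/3}),\qquad \mathfrak R_T^{\rm rej}=\widetilde\Theta(T^{4/7}).$$
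In the hard instances, every delay is at most $T^{2/7}$, so a short wait reveals who rejected. The gap comes from not seeing how quickly they would have answered.

## 6 CONCLUSION AND DISCUSSION

Valuation-dependent delays can be worth more than they cost. When keener traders answer sooner, arrival times lower the regret from $T^{2/3}$ to as little as $T^{4/7}$, up to logarithmic factors. With an unknown link, no finer timing brings it down to the full-feedback rate $\sqrt T$. Ties and local noise erode the gain gradually. A $T^{-1/3}$ fraction of outliers removes it entirely, unless rejections are reported.

**Future Directions.** The logarithmic gaps and the dependence on $M$ remain open. Our delays do not depend on the posted price, and delays driven by the surplus $B-P$ would need a different analysis. It would also be useful to study returning traders who slow down in order to hide their valuations.

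## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been independently verified.

## A THE CONCENTRATION EVENT

Let $\bar V$ be the average of $n$ independent copies of a variable $V$ with $|V|\le1$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
$$|\bar V-\mathbb EV|\le\sqrt{\frac{2\Lambda\,\mathbb EV^2}{n}}+\frac{4\Lambda}{3n}.\tag{3}$$
We use two consequences of (3).

**(C1)** If $v\ge\max\{\mathbb EV^2,\varepsilon\}$ and $n\ge8\Lambda v/\varepsilon^2$, the error is at most $\varepsilon/2+\varepsilon/6\le\varepsilon$.

**(C2)** If $V$ is Bernoulli with mean $p$ and $n\ge16\Lambda/x$, then
$$|\bar V-p|\le p/4+4\Lambda/n\le(p+x)/4 .$$
In particular, $\bar V\le x/2$ implies $p\le x$, and $p\le x/5$ implies $\bar V\le x/2$.

For the analysis, let the algorithm run past round $T$, if necessary, until its stopping test fires in some phase $\bar\ell$. This can only increase the regret. We may assume $\Lambda\le T$, since otherwise the upper bounds are trivial. A phase that does not stop has $5\Lambda\varepsilon^{2/3}\le T\varepsilon^3$. Therefore
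$$\varepsilon_{\bar\ell}\ge\tfrac12(\Lambda/T)^{3/7}.\tag{4}$$

Let $\mathcal E$ be the event that (3) holds, in all phases and on both sides, for:

- the frequencies of $\{D>d\}$ and $\{D=d\}$ in Step 1, for all $0\le d\le T$;
- the frequencies of $\{B\ge x_j,\ d<D\le L\}$ in Step 2, for all $j$ and $-1\le d\le L$;
- the four averages in Step 3, for all active $q$.

Each batch uses fresh rounds, and its parameters are fixed before it starts. Thus (3) applies conditionally on the past. By (4), there are $O(\log T)$ phases, each with $O(T)$ probes and $O(MT)$ active prices. The list therefore has $O(MT^3)$ entries, and $\Pr(\mathcal E^c)=O(1/T)$.

## B OMITTED PROOFS

### B.1 Proof of Theorem 1

**Block instances.** Call an instance a *block instance* if:

- $S$ has mass $1/2$ on each of $[0,\frac14]$ and $[\frac12,\frac34]$;
- $B$ has density $2$ on $[\frac14,\frac12]\cup[\frac34,\frac78]$ and mass $1/4$ on $(\frac78,1]$.

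Let $s_1,s_2$ be the conditional means of $S$ on its lower and upper block. Let $b_1,b_2$ be those of $B$ on $[\frac14,\frac12]$ and $[\frac34,1]$.

Almost surely, a pair that trades at some $p\le1/2$ also trades at $1/4$, so $g(p)\le g(1/4)$ for such $p$. Likewise, $g(p)\le g(3/4)$ for $p\ge1/2$. Summing over the pairs of blocks that trade gives
$$\Gamma:=g(\tfrac34)-g(\tfrac14)=\tfrac14\big[(b_2-s_2)-(b_1-s_1)\big].\tag{5}$$
Compared with $3/4$, a price $p>7/8$ loses all buyers in $[\frac34,\frac78]$. Since $\mathbb ES\le1/2$,
$$g^\star-g(p)\ge\tfrac14\big(\tfrac{13}{16}-\tfrac12\big)>\tfrac1{16}.\tag{6}$$

Fix a policy, and let $N$ count the rounds with $P_t>7/8$.

**Lemma 5.** *Consider two priors on block instances, with interaction laws $\mathbb P_\pm$ and Bayes regrets $R_\pm$. Let $\Delta,\beta>0$. Suppose that $\mathbb P_+(\Gamma\ge\Delta)\ge7/8$, that $\mathbb P_-(\Gamma\le-\Delta)\ge7/8$, and that the laws of the price sequence satisfy $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\beta\,\mathbb E_+N$. Then*
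$$R_+>\frac1{32\beta}\qquad\text{or}\qquad R_++R_-\ge\frac{T\Delta}8 .$$

*Proof.* Suppose $R_+\le1/(32\beta)$. By (6), $\mathbb E_+N\le1/(2\beta)$. Pinsker's inequality then bounds the total variation distance between the price sequences by $1/2$. Let $E$ be the event that at least $T/2$ prices are at most $1/2$. Then $\mathbb P_+(E)+\mathbb P_-(E^c)\ge1/2$, so
$$\mathbb P_+(E,\ \Gamma\ge\Delta)+\mathbb P_-(E^c,\ \Gamma\le-\Delta)\ge\tfrac14 .$$
On each of these two events, $\sum_t(g^\star-g(P_t))\ge T\Delta/2$. □

Under the hypotheses of Lemma 5, some instance therefore has regret $\Omega(\min\{1/\beta,T\Delta\})$.

**The base instance.** Let $k=\lceil1/\kappa\rceil$, and let the *ranks* $X,Y$ be independent and uniform on $[0,1)$. Set
$$D^b=\lfloor kX\rfloor,\qquad B=1-\tfrac X2-\tfrac14\mathbb I\{X\ge\tfrac12\},$$
$$D^s=\lfloor kY\rfloor,\qquad S=\tfrac Y2+\tfrac14\mathbb I\{Y\ge\tfrac12\}.$$
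This is a monotone block instance with $\Gamma=0$. Its delays are uniform, with atoms $1/k\le\kappa$ and mean $(k-1)/2\le\mu$. Parts (a)–(c) change only the valuations, and all densities below are at most $4$. It suffices to prove each term of the theorem separately.

**Cells and coins.** Fix an integer $m\ge1$ and let $h=1/(8m)$. A buyer with $X<1/4$ has $X=(j+U)/(4m)$ for a unique *cell* $j\in\{0,\dots,m-1\}$ and $U\in[0,1)$. His base valuation is $1-h(j+U)$. Applying a coin $\xi\in\{-1,+1\}$ replaces it by
$$B=\begin{cases}1-h\big(j+\frac U2\big),&\xi=+1,\\[2pt] 1-h\big(j+\frac{1+U}2\big),&\xi=-1.\end{cases}$$
The valuation stays in $I_j=(1-h(j+1),\,1-hj]$, and its mean moves by $\xi h/4$. These buyers form half of the upper block. By (5), if their coins have average $\bar\xi$, then
$$\Gamma=\frac{\bar\xi}{256m}.\tag{7}$$

To bound the divergence, we enlarge the feedback. After round $t$, reveal $X_t$, $Y_t$, and whether a coin was applied. Reveal the coin itself if the buyer is in cell $j$ and $P_t\in I_j$. This determines both decisions and both delays, so it determines the feedback in either model.

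Given $P_t$, the buyer's cell contains the price with probability $\mathbb I\{P_t>7/8\}/(4m)$. For $\delta\le1/2$, the divergence between coins of means $\delta$ and $-\delta$ is $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$.

**(a) The term $T^{4/7}$.** Under $\mathbb P_\pm$, draw one coin of mean $\pm\delta$ for each cell, independently and before round $1$. Apply it to every buyer in that cell. Then $B$ is a decreasing function of $X$, so each resulting instance is monotone.

Take $m=144\lceil T^{2/7}\rceil$ and $\delta=6/\sqrt m\le1/2$. By Chebyshev's inequality, $\bar\xi$ is within $\delta/2$ of its mean with probability at least $8/9$. By (7), we may take $\Delta=\delta/(512m)$.

Given the past, a coin revealed for the first time has its prior law, and a coin revealed again contributes no divergence. The chain rule gives
$$\mathrm{KL}\le\frac{3\delta^2}{4m}\,\mathbb E_+N,$$
so we may take $\beta=36/m^2$. Lemma 5 yields regret $\Omega(\min\{m^2,Tm^{-3/2}\})=\Omega(T^{4/7})$.

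**(b) The cube-root terms.** Now give each buyer with $X<1/4$, independently with probability $\lambda$, a fresh coin of mean $\pm\delta$. All other buyers keep their base valuations. Each sign defines a single instance.

Put $x=\lambda/m$. Then $\Gamma=\pm x\delta/256$, and the chain rule allows $\beta=x\delta^2$. If $x\ge T^{-1/2}$, take $\delta=\frac12(x^2T)^{-1/3}$. Lemma 5 gives regret $\Omega(x^{1/3}T^{2/3})$. If $x<T^{-1/2}$, this bound already follows from (a).

Valuations can disagree with the order of the ranks only within a cell. We make three choices.

- Take $\lambda=1$ and $m=k$. All buyers in a cell have the same delay, so the instances are monotone. Here $x\ge\kappa/2$.
- For $w>0$, take $\lambda=1$ and $m=\lceil1/w\rceil$. Then $h\le w$, so the instances are $(w,0)$-monotone. Here $x\ge w/2$.
- Take $\lambda=\gamma$ and $m=1$. The buyers without a coin are in order, so the instances are $(0,\gamma)$-monotone. Here $x=\gamma$.

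Together, these give $\Omega((\kappa+w+\gamma)^{1/3}T^{2/3})$ in both feedback models.

**(c) Outliers under acceptance-only feedback.** Let $0<\eta\le1/2$. In both instances, compress the upper seller block linearly onto $[\frac12,\frac34-\frac\eta{64}]$. This lowers $s_2$ by $\eta/128$.

In the $+$ instance, buyers have their base valuations. In the $-$ instance, each buyer with $X<1/8$ has his valuation lowered by $1/16$, independently with probability $\eta$. His valuation remains above $7/8$, and $b_2$ falls by $\eta/64$. Thus $\Gamma=\pm\eta/512$. The $+$ instance is monotone, and the $-$ instance is $(0,\eta)$-monotone.

Reveal $Y_t$ always, and reveal $X_t$ only if the buyer accepts. This determines the acceptance-only feedback. At prices $p\le7/8$, the two observation laws agree.

At a price $p>7/8$, silence has probability at least $3/4$. Under $\mathbb P_+$, the observed rank has density $1$ on $[0,2(1-p)]$. Under $\mathbb P_-$, this density drops to $1-\eta$ on a set of some measure $s\le1/8$, and silence gains probability $s\eta$. The divergence of one observation is at most its $\chi^2$-divergence, which is at most
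$$\frac{s\eta^2}{1-\eta}+\frac{(s\eta)^2}{3/4}\le\eta^2 .$$
Lemma 5 therefore applies with $\beta=\eta^2$ and $\Delta=\eta/512$. For $\gamma>0$, the choice $\eta=\frac12\min\{\gamma,T^{-1/3}\}$ gives regret $\Omega(\min\{\gamma T,T^{2/3}\})$.

**(d) The term $\mu$.** Use the base instance with $k=\lceil\mu\rceil$, which still meets both delay constraints. Compress the upper seller block linearly onto either its lower half or its upper half. Both instances are monotone, and $\Gamma=\pm1/64$.

Only sellers with delay at least $\lfloor k/2\rfloor$ are affected. Hence, in either feedback model, the first $\lfloor k/2\rfloor+1$ prices have the same law in the two instances. Every price has gap at least $1/64$ in one of them, so one instance has regret at least $k/256$.

If $1/\kappa=\mu=k$, all four constructions use delays uniform on $\{0,\dots,k-1\}$. This proves the last assertion. □

### B.2 Proof of Lemma 1

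Apply (C2) with $x=\varepsilon$. The empirical tail at $L$ is at most $\varepsilon/2$, so $\Pr(D>L)\le\varepsilon$. For $d\le L$,
$$\Pr(D=d)\le\tfrac43\widehat\kappa+\tfrac\varepsilon3\le2r .$$
Also $\widehat\kappa\le\frac54\kappa+\frac\varepsilon4$, which gives the bound on $r$.

Let $\rho(d)=\Pr(D^b>d)+\Pr(D^s>d)$. If $0\le d<L_\ell$, one of the empirical tails at $d$ exceeds $\varepsilon_\ell/2$. By (C2), $\rho(d)>\varepsilon_\ell/5$. Summing a geometric series,
$$\sum_\ell\varepsilon_\ell L_\ell\le\sum_{d\ge0}\ \sum_{\ell:\,\varepsilon_\ell<5\rho(d)}\varepsilon_\ell\le10\sum_{d\ge0}\rho(d)\le20\mu .\qquad\square$$

### B.3 Proof of Lemma 2

Suppose first that no probe is at least $x+w$. Then $\tau(x)=-1$, so the first probability is zero. Also $1-x\le w+r\le2r$, so the second is at most $2Mr$.

Otherwise, let $x_j$ be the probe that defines $\tau(x)$. Then $w\le x_j-x\le w+r\le2r$. Put
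$$u(d)=\Pr(B\ge x_j,\ d<D\le L).$$
The empirical version of $u(\tau_j)$ is at most $r/2$, so $u(\tau_j)\le r$ by (C2). With Lemma 1,
$$\Pr(B\ge x,\ \tau_j\le D\le L)\le\Pr(x\le B<x_j)+\Pr(D=\tau_j)+u(\tau_j)\le2Mr+2r+r .$$
Since $M\ge1$, this proves the second claim.

The first claim is trivial if $\tau_j=-1$. Otherwise, by minimality, the empirical version of $u(\tau_j-1)$ exceeds $r/2$. By (C2), $u(\tau_j-1)>r/5\ge\gamma$. Hence $\mathcal R$ contains a pair $(b',d')$ with $b'\ge x_j$ and $d'\ge\tau_j$.

Every $(b,d)\in\mathcal R$ with $b<x$ has $b'>b+w$, and therefore $d\ge d'\ge\tau_j$. So the event $\{B<x,\ D<\tau_j\}$ lies outside $\mathcal R$ and has probability at most $\gamma$. □

### B.4 Proof of Lemma 3

Since $\gamma\le\varepsilon\le r/5$, Lemma 2 applies. Condition on the history before Step 3. At price $x$,
$$Z_t=\mathbb I\{B_t\ge x,\ \tau(x)\le D_t\le L\},$$
so $\mathbb E[Z_t^2\mid P_t=x]\le5Mr$. By (C1) with $v=6Mr$, the averages over $\mathcal T_q$ and $\mathcal S$ are within $\varepsilon$ of their means. By (C1) with $v=1$, so are the averages over $\mathcal H$.

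For every $x\ge a$,
$$\begin{aligned}&\mathbb E[C_t(x)\mid P_t=a]+\mathbb E[Z_t\mid P_t=x]\\&\qquad=\alpha^b(x)-\Pr(B\ge x,\ D>L)+\Pr\big(a\le B<x,\ D<\tau(x)\big).\end{aligned}\tag{8}$$
By Lemmas 1 and 2, both probabilities on the right lie in $[0,\varepsilon]$. Hence (8) is within $\varepsilon$ of $\alpha^b(x)$.

Every active $q$ satisfies $q\ge a$. Before projection, the mean of $\widehat\alpha^b(q)$ is (8) at $x=q$, and the mean of $\widehat F(q)$ is the integral of (8) over $[q,1]$. Each estimator thus has bias at most $\varepsilon$ and sampling error at most $2\varepsilon$. Projection does not increase the error.

The reflection $p\mapsto1-p$ turns $(\alpha^b,F)$ into $(\alpha^s,G)$, which proves the seller's bounds. □

### B.5 Proof of Lemma 4

Moving the price from $p$ to $q$ changes the outcome only if a valuation lies between them. Hence $g$ is $2M$-Lipschitz. On each interval of a phase, it is within $\varepsilon$ of its value at the midpoint.

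Consider a phase with $\varepsilon\ge\gamma$, and assume inductively that an active interval contains a maximizer of $g$. Lemma 3 and (1) give $|\widehat g-g|\le12\varepsilon$ at all active prices. That interval's estimate is at least $g^\star-13\varepsilon$, while every estimate is at most $g^\star+12\varepsilon$. So the interval survives.

Every survivor has an estimate of at least $g^\star-38\varepsilon$. Its midpoint has gap at most $50\varepsilon$, and all its points have gap at most $51\varepsilon$. This proves the lemma when $\varepsilon_{\ell-1}\ge\gamma$. The case $\ell=0$ is trivial.

In the remaining case, let $\ell'<\ell$ be the last phase with $\varepsilon_{\ell'}\ge\gamma$. All later active prices lie in intervals that survived phase $\ell'$. Their gaps are at most $51\varepsilon_{\ell'}<102\gamma$. □

### B.6 Proof of Theorem 2

The event $\mathcal E^c$ contributes $O(1)$ to the regret, so we work on $\mathcal E$. Put
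$$\sigma=\kappa+w,\qquad \varepsilon_\star=\Big(\frac{\sigma\Lambda}T\Big)^{1/3}+\Big(\frac\Lambda T\Big)^{3/7},\qquad W_\ell=\frac{\Lambda r_\ell}{\varepsilon_\ell^2}\ \ge\ 5\Lambda\varepsilon_\ell^{-4/3}.$$

**One phase.** Fix $\ell<\bar\ell$. The rounds at boundary prices, probes and uniform prices number
$$O\big(\Lambda/\varepsilon_\ell+\Lambda/r_\ell^2+W_\ell\big)=O(W_\ell),$$
and each costs at most $1$.

All other rounds use active prices. Since $|\mathcal A_\ell|=O(1/\varepsilon_\ell)$, there are $O(\Lambda/\varepsilon_\ell^2+W_\ell/\varepsilon_\ell+L_\ell)$ such rounds. By Lemma 4, each costs at most $102\varepsilon_\ell+102\gamma$. The contributions $102\gamma$ total at most $102\gamma T$ over the whole horizon. Apart from these, the phase costs $O(W_\ell+\varepsilon_\ell L_\ell)$.

**Summing the phases.** We have $\sigma\Lambda\le T\varepsilon_\star^3$ and $\Lambda\le T\varepsilon_\star^{7/3}$. By Lemma 1, whenever $\varepsilon_\ell\ge\varepsilon_\star$,
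$$W_\ell\le6\Lambda\big(\sigma\varepsilon_\ell^{-2}+\varepsilon_\ell^{-4/3}\big)\le12\,T\varepsilon_\star\,(\varepsilon_\star/\varepsilon_\ell)^{4/3}.\tag{9}$$
If instead $\varepsilon_\ell<\varepsilon_\star$ and $\ell<\bar\ell$, the stopping test did not fire, so $W_\ell\le T\varepsilon_\ell$. Both bounds sum geometrically, giving $\sum_{\ell<\bar\ell}W_\ell=O(T\varepsilon_\star)$.

**The last phase.** By (4), its boundary samples cost $O(\Lambda^{4/7}T^{3/7})=O(T\varepsilon_\star)$. The stopping test gives $T\varepsilon_{\bar\ell}<W_{\bar\ell}$, so (9) implies $\varepsilon_{\bar\ell}\le12\varepsilon_\star$. All remaining rounds use prices in $\mathcal A_{\bar\ell}$. They cost $O(T\varepsilon_\star)$, apart from the $\gamma$ contribution already counted.

Finally, $\sum_\ell\varepsilon_\ell L_\ell\le20\mu$ by Lemma 1. Hence $R_T=O(T\varepsilon_\star+\gamma T+\mu)$, which is the stated bound. □

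### B.7 Proof of Proposition 1

Use the two instances of Appendix B.1(c), with the given $k$ and with $\eta=(32R)^{-1/2}$. The $+$ instance is monotone, so $R_+\le R=1/(32\beta)$. Lemma 5 then gives
$$R_-\ge\frac{T\eta}{4096}-R .\qquad\square$$

### B.8 Proof of Theorem 3

With $r=w+\widehat\kappa+5\varepsilon^{2/3}+5\gamma$, Lemma 1 holds with the bound $r\le6(\kappa+w+\gamma+\varepsilon^{2/3})$. Since $\gamma\le r/5$, Lemma 2 holds in every phase. At price $x$, we now have
$$Z_t=\mathbb I\{B_t\ge x,\ \tau(x)\le D_t\le L\}-\mathbb I\{B_t<x,\ D_t<\tau(x)\}.$$
Therefore $\mathbb E[Z_t^2\mid P_t=x]\le5Mr+\gamma\le6Mr$, and the sampling errors are bounded as in Appendix B.4.

The law of $C_t(x)$ no longer depends on the posted price, so (8) becomes
$$\mathbb E[C_t(x)\mid P_t=a]+\mathbb E[Z_t\mid P_t=x]=\alpha^b(x)-\Pr(B\ge x,\ D>L).$$
The bias is at most $\varepsilon$ for every $\gamma$. Thus the conclusion of Lemma 3 holds in all phases, and the proof of Lemma 4 bounds every active gap by $102\varepsilon_\ell$.

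The argument of Appendix B.6 now applies with $\sigma=\kappa+w+\gamma$ and without the contribution $102\gamma T$. It gives $R_T=O(T\varepsilon_\star+\mu)$, as claimed. □
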